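\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Open Problem}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dH}{\dim_{\mathcal H}}
\newcommand{\G}{\mathcal G}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\Large\bf Supports of quasi-copulas with constant sum}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent
The support of a proper $n$-quasi-copula can have any Hausdorff dimension in $]1,n]$. We study how small this dimension can be when the support lies in the hyperplane $u_1+\cdots+u_n=n-\sigma$. It is at least $2$ unless $\sigma=n/2$. For every $\sigma\in[1,n/2]$ such quasi-copulas exist, and the infimum of the dimensions of their supports equals, up to absolute constant factors,
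\[
\frac{n/\sigma}{1+\ln\min(\sigma,n/\sigma)}.
\]
When $\sigma$ and $n/\sigma$ are both large, every dimension between a constant multiple of this value and $n-1$ occurs, and a dense set of these dimensions occurs for self-similar supports.

\section{Introduction}

Quasi-copulas are the aggregation functions that have neutral element $1$ and are $1$-Lipschitz in each variable. They include the copulas, which describe the dependence in a random vector, and the pointwise bounds of any set of copulas. We refer to \cite{Arias,DS} for both classes.

A copula distributes a probability mass over the unit cube, and the support of this mass can be very irregular. Copulas with fractal support were constructed in \cite{FNR} for two variables, in \cite{TF} for several variables, and in \cite{DFT} with uniform $(n-1)$-variate margins. A quasi-copula need not induce even a signed measure. Nevertheless, Fern\'andez-S\'anchez, Quesada-Molina and \'Ubeda-Flores \cite{FQU} defined its support, and obtained proper $n$-quasi-copulas with self-similar support of any dimension $s\in\,]1,n]$. They also proved, for two variables, that the dimension is never less than $1$. In these results quasi-copulas behave just as copulas do.

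The two classes behave differently when the coordinates have a constant sum $c$ on the support. For a copula, taking expectations gives $c=n/2$. This is the classical complete mixability of the uniform distribution \cite{GR,Wang}, and the support may consist of finitely many segments (see \cite{DGN} for fractal-like examples). For probability measures, several values of the sum are possible only if the margins fail to be integrable \cite{PRWW}. On the other hand, the lower Fr\'echet--Hoeffding bound $W_n(\bu)=\max(u_1+\cdots+u_n-n+1,0)$, which induces no signed measure for $n\ge3$ \cite{NQRU10}, has constant sum $c=n-1$. Its support has dimension $n-1$.

Our aim is to determine how the least possible dimension $d(n,c)$ grows between these two cases. For $n/2\le c\le n-1$, put
\begin{equation}\label{param}
\sigma=n-c,\qquad R=n/\sigma,\qquad m=\min(\sigma,R).
\end{equation}
We prove that quasi-copulas with constant sum $c$ exist and that, for an absolute constant $C$,
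\begin{equation}\label{main}
\frac{R}{37+4\ln m}\le d(n,c)\le C\,\frac{R}{1+\ln m}.
\end{equation}
For example, if $c=(1-\delta)n$ with $0<\delta\le1/2$ and $n\ge\delta^{-2}$, then $d(n,c)$ has order $1/(\delta\ln(1/\delta))$. To our knowledge, no lower bound greater than $1$ was previously available for these supports.

Section \ref{prelim} fixes the notation. In Section \ref{lower} we prove the lower bound in \eqref{main}, and show that dimensions below $2$ are impossible for every $c\ne n/2$. Section \ref{upper} contains the construction that gives the upper bound. Fractal and self-similar supports are obtained, for large $m$, in Section \ref{fractal}, and Section \ref{concl} contains our conclusions.

\section{Preliminaries}\label{prelim}

Let $n\ge2$ and $[n]=\{1,\ldots,n\}$. For a vector $\bv$ with nonnegative coordinates, $|\bv|$ is their sum and $\bv_S$ is the restriction of $\bv$ to $S\subseteq[n]$. Inequalities between vectors and the maximum $\vee$ are understood coordinatewise. We write $\be_i$ for the unit vectors, $\one=(1,\ldots,1)$, $t_+=\max(t,0)$, and $I(\cdot)$ for the indicator of a condition. Hausdorff measures and dimension are denoted by $\mathcal H^s$ and $\dH$; see \cite{Falconer}. A set is \textit{$D$-flat} if it is a finite union of convex polytopes of dimension at most $D$.

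An \textit{$n$-quasi-copula} is a function $Q\colon[0,1]^n\to[0,1]$ that vanishes when some coordinate is $0$, equals $u_i$ when all the other coordinates are $1$, and is non-decreasing and $1$-Lipschitz in each variable. It is \textit{proper} if it is not a copula. For any function $G$ on $[0,1]^n$ and any box $[\bp,\bq]$, let
\[
\Delta G[\bp,\bq]=\sum_{T\subseteq[n]}(-1)^{|T|}G(\bq_T,\bp_{T^c}).
\]
Up to the sign $(-1)^n$, this is the usual $G$-volume of the box.

\begin{definition}[\cite{FQU}]
The \emph{support} of $G$, $\supp(G)$, is the set of points of $[0,1]^n$ every neighborhood of which contains a box $B$ with $\Delta G(B)\ne0$.
\end{definition}

By additivity and compactness, $\Delta G$ vanishes on every closed box that misses $\supp(G)$. If $G$ is continuous, it suffices that the interior of the box misses $\supp(G)$.

\begin{definition}
An $n$-quasi-copula $Q$ has \emph{constant sum} $c$ if $|\bu|=c$ for all $\bu\in\supp(Q)$. We denote by $d(n,c)$ the infimum of $\dH(\supp(Q))$ over all such $Q$.
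\end{definition}

It is convenient to reverse the coordinates and to allow other margins. Given a bounded Borel probability density $f$ on $[0,1]$, let $\G_n(f)$ be the set of functions $G$ on $[0,1]^n$ such that
\begin{itemize}
\item[(G1)] $G(\bv)=0$ if some $v_i=1$, and
\item[(G2)] $0\le G(\bv)-G(\bv+h\be_i)\le\int_{v_i}^{v_i+h}f$ for $0\le h\le1-v_i$, with equality on the right when $\bv=v_i\be_i$.
\end{itemize}
We write $\G_n$ when $f\equiv1$, and we put $X_\sigma=\{\bv\in[0,1]^n:|\bv|=\sigma\}$. Then $Q$ is an $n$-quasi-copula with constant sum $n-\sigma$ if, and only if, $G(\bv)=Q(\one-\bv)$ belongs to $\G_n$ and $\supp(G)\subseteq X_\sigma$. In that case, (G2) and the identity $G(\bv)=\Delta G[\bv,\one]$ give
\begin{equation}\label{sandwich}
(1-|\bv|)_+\le G(\bv)\le I(|\bv|\le\sigma).
\end{equation}

A convex combination of functions $G_j\in\G_n(f_j)$ belongs to the class given by the same combination of the $f_j$. If $\zeta$ is a probability measure on $[0,1]^n$ whose margins all have density $f$, then $G_\zeta(\bv)=\zeta([\bv,\one])$ belongs to $\G_n(f)$ and $\supp(G_\zeta)=\supp(\zeta)$.

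\begin{remark}
By \eqref{sandwich}, no quasi-copula has constant sum $c>n-1$. For $c=n-1$, \eqref{sandwich} and the Lipschitz condition force $Q=W_n$, whose support is the whole simplex $|\bu|=n-1$. Hence $d(n,n-1)=n-1$.

For $c=n/2$, let $U$ be uniform on $[0,1]$ and let braces denote fractional parts. Concatenating copies of $(U,1-U)$ and $(U,\{U+1/2\},1-\{2U\})$ gives a copula with constant sum and one-dimensional support; compare \cite{GR}.
\end{remark}

We will use the following result of Wang and Wang \cite{WW}; see also \cite[Section 2.2]{Wang}.

\begin{theorem}\label{WW}
Let $f$ be a positive monotone probability density on $[0,1]$ with mean $\sigma/n$, where $1\le\sigma\le n-1$. Then there is a probability measure on $X_\sigma$ whose $n$ margins all have density $f$.
\end{theorem}

\section{Lower bounds for the dimension}\label{lower}

Smooth functions can be integrated against any $G\in\G_n$. Let $B=[\bp,\bq]$ be a dyadic cube, let $\phi$ be smooth on $\mathbb R^n$, and put $\partial_S=\prod_{i\in S}\partial_i$. We define $\int_B\phi\,dG$ as the limit of the sums $\sum\phi(\by)\Delta G[\by,\by']$ over the dyadic subcubes $[\by,\by']$ of $B$ of a given side, as the side tends to $0$. Substituting
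\[
\phi(\by)=\sum_{S\subseteq[n]}\int_{[\bp_S,\by_S]}\partial_S\phi(\bz,\bp_{S^c})\,d\bz
\]
and using the continuity of $G$, we see that the limit exists and that
\begin{equation}\label{parts}
\int_B\phi\,dG=\sum_{S\subseteq[n]}\int_{[\bp_S,\bq_S]}\partial_S\phi(\bz,\bp_{S^c})\,\Delta G[(\bz,\bp_{S^c}),\bq]\,d\bz .
\end{equation}
(For $S=\emptyset$ there is no integration.) By its definition, the integral is additive over finite partitions into dyadic cubes.

For $G\in\G_n$ with $\supp(G)\subseteq X_\sigma$, let
\begin{equation}\label{P}
P(t)=\int_{[0,1]^n}e^{t(|\bv|-\sigma)}\,dG=\sum_{S\subseteq[n]}t^{|S|}\int_{[0,1]^S}e^{t(|\bz|-\sigma)}G(\bz,\mathbf 0)\,d\bz .
\end{equation}
The next lemma uses a covering argument familiar from the theory of removable singularities \cite{HP}.

\begin{lemma}\label{poly}
Let $G\in\G_n$ with $\supp(G)\subseteq X_\sigma$, and let $k\ge0$ be an integer with $\mathcal H^{k+1}(\supp(G))=0$. Then $k\ge1$ and $P$ is a polynomial of degree at most $k-1$.
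\end{lemma}

\begin{proof}
Fix $j\ge k$ and let $\phi(\bv)=(|\bv|-\sigma)^j$. On a dyadic cube $B$ of side $h$ that meets $X_\sigma$ we have $h^{|S|}|\partial_S\phi|\le C_1h^k$ for every $S$. Moreover, $|\Delta G|\le2^{n-1}h$ on every subbox of $B$. Thus \eqref{parts} gives $|\int_B\phi\,dG|\le C_2h^{k+1}$, where $C_1$ and $C_2$ depend only on $n$ and $j$.

Since $\supp(G)$ is compact and $\mathcal H^{k+1}$-null, it can be covered by finitely many closed dyadic cubes with $\sum h^{k+1}$ as small as we wish. We may assume that they all meet $\supp(G)$ and have disjoint interiors. The rest of $[0,1]^n$ splits into finitely many dyadic cubes whose interiors miss $\supp(G)$, and these contribute $0$. Hence $\int(|\bv|-\sigma)^j\,dG=0$ for all $j\ge k$.

By \eqref{parts}, the exponential series in \eqref{P} can be integrated term by term, so only the terms with $j<k$ remain. Finally, $k\ge1$ because $P(0)=1$.
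\end{proof}

\subsection{Hausdorff dimension less than 2?}

\begin{theorem}\label{gap}
If an $n$-quasi-copula $Q$ has constant sum $c\ne n/2$, then $\mathcal H^2(\supp(Q))>0$. In particular, $\dH(\supp(Q))\ge2$.
\end{theorem}

\begin{proof}
From \eqref{P} we get $P'(0)=-\sigma+n\int_0^1(1-z)\,dz=c-n/2\ne0$. So $P$ is not constant, and the hypothesis of Lemma \ref{poly} fails for $k=1$.
\end{proof}

\subsection{A bound that grows with the sum}

\begin{theorem}\label{low}
Let $Q$ be an $n$-quasi-copula with constant sum $c\in[n/2,n-1]$, and let $R$ and $m$ be given by \eqref{param}. Then
\[
\dH(\supp(Q))\ge\frac{R}{37+4\ln m}.
\]
Moreover, $\dH(\supp(Q))\ge(1-o(1))R/\ln m$, uniformly as $m\to\infty$.
\end{theorem}

\begin{proof}
Let $k$ be the integer part of the dimension. By Lemma \ref{poly}, $k\ge1$ and $\deg P\le k-1$. Put $x=R/k$; we may assume $x\ge1$. We compare the values of $P$ near $0$ with its value at a distant point.

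For $t\ge0$ all the terms in \eqref{P} are nonnegative. From $G\le1$ we obtain $P(t)\le\sum_S(e^t-1)^{|S|}=e^{nt}$. The upper bound in \eqref{sandwich} also gives
\[
P(t)\le\sum_{l=0}^n\binom nl\frac{(\sigma t)^l}{l!}\le\sum_{l\ge0}\frac{(n\sigma t)^l}{l!^2}\le e^{2\sqrt{n\sigma t}} .
\]
Therefore $0\le P\le e^{2k}$ on $[0,t_0]$, where $t_0=\max\{k/n,\,k^2/(n\sigma)\}$.

Now let $j=\lfloor n/(\sigma+1)\rfloor$ and $t_1=j/\sigma$, so that $1\le j\le R$ and $n-j\ge\sigma j$. Keep only the terms with $|S|=j$ in \eqref{P}. The lower bound in \eqref{sandwich} and the inequality $j!\le e\,j^{j+1/2}e^{-j}$ yield
\[
P(t_1)\ge e^{-j}\binom nj\frac{t_1^j}{(j+1)!}\ge\frac{e^{-j}j^{2j}}{j!\,(j+1)!}\ge\frac{e^{j-2}}{j(j+1)}\ge\frac{e^{j-2}}{2k^2x^2}.
\]
On the other hand, $t_1/t_0\le\min(Rx,\sigma x^2)\le mx^2$. By the extremal property of Chebyshev polynomials, $P(t)\le e^{2k}(4t/t_0)^{k-1}$ for $t\ge t_0$. Hence $P(t_1)\le e^{2k}(4mx^2)^{k-1}$, and this also holds if $t_1<t_0$.

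We take logarithms in the two estimates for $P(t_1)$. Since $j\ge\frac{\sigma}{\sigma+1}R-1$ and $3+2\ln k\le3k$, division by $k$ gives
\begin{equation}\label{x}
\frac{\sigma}{\sigma+1}\,x\le5+\ln(4mx^2)\le7+\ln m+2\ln x .
\end{equation}
As $\sigma\ge1$ and $2\ln x\le(x+9)/4$, it follows that $x\le37+4\ln m$. Substituting this in the right-hand side of \eqref{x} and using $\sigma\ge m$, we obtain $x\le(1+o(1))\ln m$.
\end{proof}

\section{Construction of quasi-copulas with constant sum}\label{upper}

\subsection{Existence}

We begin with two operations that increase the number of variables.

\begin{lemma}\label{lift}
Let $G_1\in\G_N(f)$, $G_2\in\G_{N'}(f)$ and $b\ge1$.
\begin{itemize}
\item[(a)] The function $G_1(\by^1\vee\cdots\vee\by^b)$ belongs to $\G_{bN}(f)$, and its support is contained in $\{(\by,\ldots,\by):\by\in\supp(G_1)\}$.
\item[(b)] The function $G_1(\by)G_2(\bz)$ belongs to $\G_{N+N'}(f)$, and its support is contained in $\supp(G_1)\times\supp(G_2)$.
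\end{itemize}
\end{lemma}

\begin{proof}
Conditions (G1) and (G2) are immediate. In (b), $\Delta$ is multiplicative. For (a), note that the mixed difference of $\phi(\max_ly_l)$ over $\prod_l[p_l,q_l]$ equals $\phi(\max_l p_l)-\phi(\min_l q_l)$ if the intervals have a common point, and $0$ otherwise. Applying this to each of the $N$ coordinates, we find that the value of $\Delta$ on $B_1\times\cdots\times B_b$ is $\Delta G_1(\bigcap_lB_l)$, understood as $0$ if the intersection is empty.
\end{proof}

\begin{remark}\label{reduce}
Any $n\ge N$ can be written as $n=bN+N'$ with $b\ge0$ and $N\le N'<2N$. Suppose that $G_1$ is supported in a $D_1$-flat subset of $X_{N/R}$ and $G_2$ in a $D_2$-flat subset of $X_{N'/R}$. Then (a) followed by (b) gives an element of $\G_n(f)$ supported in a $(D_1+D_2)$-flat subset of $X_{n/R}$, which depends only on $b$ and the two given flat sets. If $b=0$ we simply take $G_2$.
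\end{remark}

\begin{theorem}\label{exist}
For every $c\in[n/2,n-1]$ there is an $n$-quasi-copula with constant sum $c$, and $d(n,c)\le3R$.
\end{theorem}

\begin{proof}
For $\sigma=1$ we have $W_n$. For $1<\sigma\le n/2$, let $\tau=(\sigma-1)/(n-1)$ and
\[
G_1(\bv)=\Bigl(1-\sum_i\frac{(v_i-\tau)_+}{1-\tau}\Bigr)_+ .
\]
Then $G_1\in\G_n(f_1)$, where $f_1$ is the uniform density on $[\tau,1]$. We have $G_1(\bv)=G_1(\bv\vee\tau\one)$, and on $[\tau,1]^n$ the function $G_1$ is affine on each side of $X_\sigma$. Hence $\supp(G_1)\subseteq X_\sigma$.

As $w$ runs over $[0,1-\tau]$, the mean of the non-increasing density $f_2=(1-wf_1)/(1-w)$ varies continuously from $1/2$ to $\tau/2<\sigma/n$. Choose $w<1-\tau$ for which it equals $\sigma/n$, and let $\zeta$ be the measure that Theorem \ref{WW} provides for $f_2$. Then $wG_1+(1-w)G_\zeta$ belongs to $\G_n$ and is supported in $X_\sigma$.

To bound the dimension, apply this construction with $N=\lceil R\rceil$ and with $N'\in[N,2N[$ variables, keeping the same $R$. Remark \ref{reduce} gives $d(n,c)\le(N-1)+(2N-2)\le3R$.
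\end{proof}

\subsection{Three auxiliary results}

To gain the factor $\ln m$, we start from a quasi-copula whose signed mass lies well below $X_\sigma$ and has total variation $e^{O(R)}$. We then cancel each of its point masses with a monotone function that is exponentially small and depends, piece by piece, on few free coordinates.

The starting point is an Archimedean quasi-copula \cite{NQRU02}. We obtain it from the mixtures of uniform distributions on simplices of \cite{MN}, by allowing signed weights. Let $\Lambda=\{0,\ldots,n-1\}^n$.

\begin{lemma}\label{base}
Let $r$ be an integer with $1\le r\le n-4$. There are $G_0\in\G_n$ and a permutation-invariant signed measure $\nu$ on $\Lambda$, of total variation at most $8^r$ and concentrated on $\{\ba:|\ba|\le2n^2/r\}$, such that $\nu\{\ba:\ba\ge\bx\}=G_0(\bx/n)$ for all $\bx\in\{0,\ldots,n\}^n$.
\end{lemma}

\begin{proof}
For $l=1,2$, put $z_l=\sum_{j=0}^r(-1)^j\binom rj(r+j)^{-l}$. Then
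\[
z_1=\int_0^1t^{r-1}(1-t)^r\,dt=\frac1{r\binom{2r}r},\qquad z_2=\int_0^1t^{r-1}(1-t)^r\ln\frac1t\,dt\ge\frac{z_1}2,
\]
where we used $\ln(1/t)\ge1-t$. For $y\ge0$, define
\[
\gamma(y)=\sum_{j=0}^rc_j\bigl(1-(r+j)y\bigr)_+^{n-1},\qquad c_j=\frac{(-1)^j\binom rj}{z_2(r+j)^2}.
\]
We have $\gamma(0)=1$, $|\gamma'(0)|=(n-1)z_1/z_2\le2n$ and $\sum_j|c_j|\le2^{r+1}\binom{2r}r\le8^r$.

The derivative $\gamma''(y)$ is a positive multiple of $\sum_j(-1)^j\binom rj\phi(r+j)$, where $\phi(t)=(1-ty)_+^{n-3}$. Since $\phi$ is of class $C^r$ and $(-1)^r\phi^{(r)}\ge0$, this sum is nonnegative. Thus $\gamma$ is convex. It vanishes on $[1/r,\infty[$ and is positive just to the left of $1/r$, so it is a decreasing bijection from $[0,1/r]$ onto $[0,1]$. By convexity, $G_0(\bv)=\gamma(\sum_i\gamma^{-1}(1-v_i))$ belongs to $\G_n$.

The uniform probability on the simplex $\{\by\ge\mathbf 0:|\by|=1/(r+j)\}$ gives mass $(1-(r+j)|\bz|)_+^{n-1}$ to $\{\by\ge\bz\}$ for every $\bz\ge\mathbf 0$. Add these probabilities with weights $c_j$, and let $\nu$ be the image of the sum under the map $a_i=\lfloor n(1-\gamma(y_i))\rfloor$. Almost everywhere on the simplices we have $\ba\in\Lambda$ and $|\ba|\le n|\gamma'(0)|\,|\by|\le2n^2/r$. Finally, $\ba\ge\bx$ means $y_i\ge\gamma^{-1}(1-x_i/n)$ for all $i$, which gives the required identity.
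\end{proof}

For a function $\beta$ on the subsets of $[n]$, let $\widehat\beta(T)=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\beta(S)$, so that $\beta(S)=\sum_{T\supseteq S}\widehat\beta(T)$. The next lemma produces very small monotone functions with a prescribed value of $\widehat\beta(\emptyset)$. Its passage to polynomials in one variable is in the spirit of approximate inclusion--exclusion \cite{LN}.

\begin{lemma}\label{boole}
Let $\ell\ge2$ and $J\ge1$ be integers with $\ell+J\le n/2$, and let $\theta=2^{\ell+2J}/\binom n\ell$. There are functions $\chi(S)$ and $\psi(S)$, which depend only on $|S|$ and vanish for $|S|\ge\ell+2J$, such that
\begin{itemize}
\item[(a)] $\widehat\chi(\emptyset)=1$, $\widehat\psi(\emptyset)=0$, and $\widehat\chi(T)=\widehat\psi(T)=0$ for $0<|T|<J$;
\item[(b)] $\chi(S)=0$ for $|S|\le1$;
\item[(c)] for $|t|\le1$, the function $\psi+t\chi$ is non-increasing, with values in $[0,2n\theta]$.
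\end{itemize}
\end{lemma}

\begin{proof}
Consider the polynomial
\[
\Phi(z)=(1-z)^\ell\sum_{i<J}\binom{\ell+i-1}iz^i=\sum_jM_jz^j .
\]
The first sum truncates the series of $(1-z)^{-\ell}$, so $M_0=1$ and $M_j=0$ for $0<j<J$. Define $\chi$ by $\widehat\chi(T)=M_{|T|}/\binom n{|T|}$. If $|S|=l$, then $\binom nl\chi(S)=\sum_jM_j\binom jl$ is the coefficient of $y^l$ in $\Phi(1+y)$. This coefficient is zero unless $\ell\le l<\ell+J$, and its modulus is at most $\sum_{i<J}2^{\ell+i}2^i\le2^{\ell+2J}$. Hence (b) holds and $|\chi|\le\theta$.

Let $\psi(S)$ be the average of $4\theta(\ell+J-|S\setminus U|)_+$ over all $U\subseteq[n]$ with $|U|=J$. It vanishes for $|S|\ge\ell+2J$. The term given by $U$ does not depend on $S\cap U$, so its transform at $T$ vanishes unless $T\supseteq U$. This proves (a).

Let $i\notin S$. If $|S|<\ell+J$, then $\psi(S)-\psi(S\cup\{i\})=4\theta(1-J/n)\ge2\theta$. Otherwise this difference is nonnegative and $\chi(S)=\chi(S\cup\{i\})=0$. So $\psi+t\chi$ is non-increasing. It equals $4\theta(\ell+J)\le2n\theta$ at $\emptyset$ and $0$ at $[n]$.
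\end{proof}

The third lemma moves all the remaining mass onto the hyperplane.

\begin{lemma}\label{cut}
Let $1/2\le b\le1$, $\ba\in[0,b]^n$, $|\ba|<\sigma<J/2$ and $D\ge1$. Suppose that $\widehat\beta(T)=0$ for $0<|T|<J$ and that $\beta(S)=0$ for $|S|\ge D$. Define
\[
A(\bv)=\beta(\{i:v_i>a_i\})\,I(\bv\le b\one)\,I(|\bv\vee\ba|\le\sigma)-\widehat\beta(\emptyset)\,I(\bv\le\ba).
\]
Then $\Delta A$ vanishes on every closed box that misses $X_\sigma$, and on every closed box that misses $\bigcup_{|S|<D}\{\bv:\bv_{S^c}=\ba_{S^c}\}$.
\end{lemma}

\begin{proof}
Let $[\bp,\bq]$ miss $X_\sigma$. Since $A(\bv)=A(\bv\vee\ba)$, we have $\Delta A[\bp,\bq]=0$ unless $\bq\ge\ba$, and in that case $\Delta A[\bp,\bq]=\Delta A[\bp\vee\ba,\bq]$. So we may assume $\bp\ge\ba$. If $|\bv|>\sigma$ on the box, then $A=0$ there. If $|\bv|<\sigma$ on the box, then on it
\[
A(\bv)=\sum_{|T|\ge J}\widehat\beta(T)\,I\bigl(\bv\le(b\one_T,\ba_{T^c})\bigr).
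\]
The points $(b\one_T,\ba_{T^c})$ have coordinate sum at least $J/2>\sigma$. They therefore lie outside the box, and each term has zero mixed difference.

For the second assertion, split $A$ according to the value $S$ of $\{i:v_i>a_i\}$. This writes $A$ as a sum over $|S|<D$ of terms $\phi_S(\bv_S)\prod_{i\notin S}I(v_i\le a_i)$. The mixed difference of such a term contains the factor $\prod_{i\notin S}I(p_i\le a_i<q_i)$, which is zero if the box misses $\{\bv_{S^c}=\ba_{S^c}\}$.
\end{proof}

\subsection{Supports of optimal order of dimension}

In the next result the margins are allowed to vary slightly. This will be needed in Section \ref{fractal}.

\begin{theorem}\label{constr}
There is an absolute constant $m_0\ge3$ with the following property. If $m=\min(\sigma,R)\ge m_0$, then there are a $(44R/\ln m)$-flat set $F\subseteq X_\sigma$ and $\delta>0$ such that, for every Borel probability density $f$ with $|f-1|\le\delta$, some $G\in\G_n(f)$ has $\supp(G)\subseteq F$.
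\end{theorem}

\begin{proof}
We first assume $\sigma_0\le\sigma\le3\sqrt R$, where $\sigma_0$ is a large absolute constant. Put
\[
r=\lceil4R\rceil,\qquad\ell=\lceil10R/\ln\sigma\rceil,\qquad J=\lfloor2\sigma\rfloor+1,\qquad D=\ell+2J,\qquad\eta=n^{-4}.
\]
If $\sigma_0$ is large, then so is $R$, Lemmas \ref{base} and \ref{boole} apply, and $D\le11R/\ln\sigma\le R/10$. Moreover, $\binom n\ell\ge(n/\ell)^\ell\ge\sigma^\ell\ge e^{10R}$, while $8^r\le8e^{8.4R}$ and $n\le3R^{3/2}$. Hence, for $\sigma_0$ large,
\begin{equation}\label{eps}
\varepsilon:=2n\theta(8^r+1)\le e^{-R}\le n^{-6}.
\end{equation}

\medskip\noindent\textit{Step 1. A function on the lattice.}
For $\lambda=(\lambda_0,\ldots,\lambda_{n-1})\in[\eta,3\eta]^n$, let $\alpha^\lambda$ be the measure with mass $\lambda_0$ at the origin and mass $\lambda_j$ at each point $j\be_i$, $1\le j<n$. Put
\[
\mu^\lambda=\nu+\alpha^\lambda,\qquad\rho=|\nu|+\alpha^{3\eta\one},\qquad\beta_\ba^\lambda=\rho(\ba)\psi-\mu^\lambda(\ba)\chi .
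\]
Then $|\mu^\lambda|\le\rho$, and $\rho$ has total mass at most $8^r+1$. All sums over $\ba$ below run over the points with $\rho(\ba)>0$, which satisfy $|\ba|\le n\sigma/2$. For $\bx\in\{0,\ldots,n\}^n$, define
\begin{equation}\label{g}
g^\lambda(\bx)=G_0(\bx/n)+\alpha^\lambda\{\ba:\ba\ge\bx\}+I(\bx\in\Lambda)\sum_\ba\beta_\ba^\lambda(\{i:x_i>a_i\}).
\end{equation}
The first two terms are non-increasing in $\bx$. By Lemma \ref{boole}(c), so is the third, and it takes values in $[0,\varepsilon]$.

For $x_i<n$, let $\nabla_ig^\lambda(\bx)=g^\lambda(\bx)-g^\lambda(\bx+\be_i)$. The numbers $w_j(\lambda)=\nabla_ig^\lambda(j\be_i)$ do not depend on $i$, by symmetry, and are at least $1/n$. We claim that
\begin{equation}\label{slack}
0\le\nabla_ig^\lambda(\bx)\le w_{x_i}(\lambda)-\eta/2\qquad\text{whenever }\bx\ne x_i\be_i .
\end{equation}
Indeed, compare the contributions of the three terms of \eqref{g} at $\bx$ with those at $x_i\be_i$. The first is not larger, by (G2). The second is smaller by at least $\eta$, since the mass at $x_i\be_i$ is no longer counted. The third is larger by at most $\varepsilon\le\eta/2$.

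By Lemma \ref{boole}(b), the third term of \eqref{g} does not depend on $\lambda$ on the axes. So, up to additive constants, $w_j(\lambda)$ equals $\lambda_j$ for $j\ge1$, and $w_0(\lambda)$ equals $\lambda_0+(n-1)\sum_{j\ge1}\lambda_j$. In particular, $\lambda\mapsto w(\lambda)$ is the restriction of an invertible affine map.

\medskip\noindent\textit{Step 2. Extension to the cube.}
We spread each lattice mass along the diagonal of a cell, as in the Lov\'asz extension \cite{Lovasz}. Let $\overline w_j=w_j(2\eta\one)$ and $Z=\sum_j\overline w_j=g^{2\eta\one}(\mathbf 0)$. Then $1\le Z\le1+2\eta n^2+\varepsilon\le1+1/n$. Since $\overline w_j\ge1/n$, we have $\overline w_j\le2/n$, and the points $t_j=(\overline w_0+\cdots+\overline w_{j-1})/Z$ satisfy
\[
t_0=0,\qquad t_n=1,\qquad t_{j+1}-t_j\ge\frac1{n+1},\qquad t_j\le\frac{j+1}n .
\]
Consequently $t_{n-1}\ge1/2$ and, whenever $\rho(\ba)>0$,
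\begin{equation}\label{below}
\sum_it_{a_i+1}\le\frac\sigma2+2<\sigma-1 .
\end{equation}

For $\xi\in\,]0,1[$ and $0\le j<n$, let $\pi_\xi(j)=t_j+\xi\overline w_j/Z$. If $\delta$ is small enough and $|f-1|\le\delta$, Step 1 shows that the equations
\[
w_j(\lambda(\xi))=\overline w_j\,f(\pi_\xi(j)),\qquad0\le j<n,
\]
define a Borel function $\lambda(\xi)\in[\eta,3\eta]^n$. Let $\bx(\bv,\xi)$ be the lattice point whose $i$-th coordinate is the number of indices $j$ with $\pi_\xi(j)<v_i$, and put
\[
G^*(\bv)=\frac1Z\int_0^1g^{\lambda(\xi)}(\bx(\bv,\xi))\,d\xi .
\]
This function satisfies (G1). Telescoping in the $i$-th coordinate and substituting $y=\pi_\xi(j)$, we obtain
\[
G^*(\bv)-G^*(\bv+h\be_i)=\int_{v_i}^{v_i+h}\frac{\nabla_ig^{\lambda(\xi)}(\bx')}{\overline w_j}\,dy .
\]
Here $j$ and $\xi$ are determined by $y=\pi_\xi(j)$, and $\bx'$ is $\bx(\bv,\xi)$ with its $i$-th coordinate replaced by $j$. The integrand equals $f(y)$ if $\bx'=j\be_i$, and by \eqref{slack} it lies in $[0,f(y)-\eta/2]$ otherwise. Hence $G^*\in\G_n(f)$, and
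\begin{equation}\label{slack2}
G^*(\bv)-G^*(\bv+h\be_i)\le\int_{v_i}^{v_i+h}f-\frac{\eta h}2\qquad\text{if }v_l>t_1\text{ for some }l\ne i .
\end{equation}

\medskip\noindent\textit{Step 3. Cutting along the hyperplane.}
Write $\ba^\xi=(\pi_\xi(a_1),\ldots,\pi_\xi(a_n))$ and
\[
B_{\ba,\xi}(\bv)=\beta_\ba^{\lambda(\xi)}(\{i:v_i>a_i^\xi\})\,I\bigl(\bv\le\pi_\xi(n-1)\one\bigr).
\]
This function is non-increasing, with values in $[0,2n\theta\rho(\ba)]$. We define
\begin{equation}\label{Gdef}
G(\bv)=\frac1Z\int_0^1\sum_\ba\Bigl(\mu^{\lambda(\xi)}(\ba)\,I(\bv\le\ba^\xi)+B_{\ba,\xi}(\bv)\,I(|\bv\vee\ba^\xi|\le\sigma)\Bigr)\,d\xi .
\end{equation}
Without the last indicator, the right-hand side would be $G^*(\bv)$. Thus $G=G^*-E$, where
\[
E(\bv)=\frac1Z\int_0^1\sum_\ba B_{\ba,\xi}(\bv)\,I(|\bv\vee\ba^\xi|>\sigma)\,d\xi .
\]
The transform of $\beta_\ba^\lambda$ at $\emptyset$ is $-\mu^\lambda(\ba)$. By \eqref{below} and Lemma \ref{boole}, each summand in \eqref{Gdef} is therefore a function of the kind considered in Lemma \ref{cut}. It follows that $\supp(G)$ is contained in
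\[
F=X_\sigma\cap\bigcup_\ba\bigcup_{|S|<D}\{\bv:\bv_{S^c}=\ba^\xi_{S^c}\text{ for some }\xi\in[0,1]\}.
\]
Since $\ba^\xi$ is affine in $\xi$, the set $F$ is $D$-flat. It does not depend on $f$.

\medskip\noindent\textit{Step 4. The function $G$ belongs to $\G_n(f)$.}
Condition (G1) is clear. For each $\xi$, the sum of the first terms in \eqref{Gdef} is the sum of the first two terms of \eqref{g} at $\bx(\bv,\xi)$, and so it is non-increasing in $\bv$. The second terms in \eqref{Gdef} are products of nonnegative non-increasing functions. Hence $G$ is non-increasing.

It remains to check the right-hand side of (G2). Fix $\bv$, $i$ and $h$. If $v_l\le t_1$ for all $l\ne i$, then \eqref{below} gives $E(\bv)=E(\bv+h\be_i)=0$. So (G2), including the case of equality, is inherited from $G^*$.

Otherwise, we use the monotonicity of $B_{\ba,\xi}$ to get
\[
E(\bv+h\be_i)-E(\bv)\le\sum_\ba\int_0^1B_{\ba,\xi}(\bv)\,I(\sigma-h<|\bv\vee\ba^\xi|\le\sigma)\,d\xi .
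\]
Fix $\ba$, and suppose that the integrand is nonzero at two points $\xi<\xi'$. Since $\beta_\ba^{\lambda(\xi)}([n])=0$, some coordinate satisfies $v_l\le a_l^\xi$. Therefore
\[
h>|\bv\vee\ba^{\xi'}|-|\bv\vee\ba^\xi|\ge a_l^{\xi'}-a_l^\xi\ge\frac{\xi'-\xi}{n+1}.
\]
So the integrand vanishes outside a set of measure at most $(n+1)h$. By \eqref{eps},
\[
E(\bv+h\be_i)-E(\bv)\le(n+1)\varepsilon h\le\eta h/2 .
\]
Together with \eqref{slack2}, this proves (G2).

\medskip\noindent\textit{Step 5. The general case.}
Let $m\ge m_0:=\sigma_0^2$. If $\sigma\le3\sqrt R$, we have obtained an $(11R/\ln\sigma)$-flat set, and we are done. If $\sigma>3\sqrt R$, let $N=\lceil R^{3/2}\rceil\le n$. Every $N'\in[N,2N[$ satisfies $\sigma_0\le\sqrt R\le N'/R\le3\sqrt R$, so Steps 1--4 apply with $N'$ variables and give a $(22R/\ln R)$-flat set. Remark \ref{reduce}, with the smaller of the two values of $\delta$, completes the proof.
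\end{proof}

We can now state our main result.

\begin{theorem}\label{mainthm}
There is an absolute constant $C$ such that \eqref{main} holds for all $n\ge2$ and all $c\in[n/2,n-1]$. Moreover, as $m\to\infty$,
\[
(1-o(1))\,\frac R{\ln m}\le d(n,c)\le44\,\frac R{\ln m}.
\]
\end{theorem}

\begin{proof}
The lower bounds are those of Theorem \ref{low}. The upper bounds follow from Theorem \ref{constr} with $f\equiv1$ when $m\ge m_0$, and from Theorem \ref{exist} when $m<m_0$.
\end{proof}

\begin{remark}
The number $2$ in Theorem \ref{gap} cannot be increased in general. Theorem \ref{exist} for three variables and Lemma \ref{lift}(a) show that $d(n,c)=2$ whenever $n$ is a multiple of $3$ and $n/2<c\le2n/3$.
\end{remark}

\section{Fractal supports on a hyperplane}\label{fractal}

Above the threshold of Theorem \ref{mainthm}, fractal supports like those of \cite{FQU} appear again. As in that paper, a compact set is \textit{self-similar} if it is the union of its images under finitely many contracting similarities. No separation condition is imposed.

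\begin{theorem}\label{frac}
Let $c\in[n/2,n-1]$ be such that $m\ge m_0$, and let $D=44R/\ln m$.
\begin{itemize}
\item[(a)] For every $s\in\,]D,n-1]$ there is a proper $n$-quasi-copula with constant sum $c$ whose support has Hausdorff and box-counting dimension $s$.
\item[(b)] For a dense set of $s\in\,]D,n-1]$ there is a proper $n$-quasi-copula with constant sum $c$ whose support is self-similar and has Hausdorff dimension $s$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $R\ge3$, we have $c\ne n/2$, so every quasi-copula with constant sum $c$ is proper. Let $F$ and $\delta$ be given by Theorem \ref{constr}. Call a segment \textit{oblique} if no coordinate is constant on it.

Let $K\subseteq X_\sigma$ be a nonempty permutation-invariant compact set in which a union of oblique segments is dense. Assume that every nonempty relatively open subset of $K$ has Hausdorff dimension greater than $D$, so that $K\setminus F$ is dense in $K$. Choose countably many of the segments with dense union, add their length measures with sufficiently small positive weights, symmetrize and normalize. This gives a probability measure $\zeta$ with support $K$ whose margins have a common bounded density $f_\zeta$.

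For small $w>0$, the density $f=(1-wf_\zeta)/(1-w)$ satisfies $|f-1|\le\delta$. Take $G\in\G_n(f)$ supported in $F$. Then $\widetilde G=(1-w)G+wG_\zeta$ belongs to $\G_n$, and its support coincides with $K$ outside $F$. Since supports are closed,
\begin{equation}\label{K}
K\subseteq\supp(\widetilde G)\subseteq K\cup F .
\end{equation}

(a) Let $\Gamma$ be the invariant set of the maps $x\mapsto\tau x$ and $x\mapsto\tau x+1-\tau$, with $\tau\le1/2$ chosen so that its dimension is $(s-1)/(n-2)$. Place a small affine copy of $[0,1]\times\Gamma^{n-2}$ in $X_\sigma$, with the first factor in an oblique direction. Let $K$ be the union of its images under all permutations of the coordinates. Both $K$ and $K\cup F$ have Hausdorff and box-counting dimension $s$, and \eqref{K} applies.

(b) Fix $s\in\,]D,n-1[$. Add an oblique segment of $X_\sigma$ to $F$, and write $F$ as a finite union of simplices of dimension at most $D$. For small $\tau>0$ and $\by\in X_\sigma$, let $\omega_\by(\bv)=\tau\bv+(1-\tau)\by$. We build a finite set $Y\subseteq X_\sigma$ in three stages.

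First, for each simplex of $F$, of dimension $l$, let $M=\lceil(l+1)/\tau\rceil$, and include its points whose barycentric coordinates are multiples of $1/M$. Consider any point of the simplex, with barycentric coordinates $\kappa_i$. Since $\sum_i\lfloor M\kappa_i/(1-\tau)\rfloor\ge M$, there are integers $0\le n_i\le M\kappa_i/(1-\tau)$ with sum $M$. The point then belongs to $\omega_\by(F)$, where $\by$ has barycentric coordinates $n_i/M$. Second, include $\lceil\tau^{-s}\rceil$ points at mutual distances greater than $2\tau\sqrt n$. This is possible for small $\tau$ because $s<n-1$. Third, close $Y$ under permutations of the coordinates. Then $|Y|=O(\tau^{-s})$ as $\tau\to0$.

Let $K\subseteq X_\sigma$ be the invariant set of $\{\omega_\by:\by\in Y\}$. It is permutation-invariant. The maps from the second stage send $X_\sigma$ to disjoint sets, so
\[
s\le\dH(K)\le\frac{\ln|Y|}{\ln(1/\tau)}=s+o(1).
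\]
From $F\subseteq\bigcup_\by\omega_\by(F)$ we get $F\subseteq K$. Every nonempty relatively open subset of $K$ contains a homothetic copy of $K$. It therefore contains an oblique segment and has dimension greater than $D$. Now \eqref{K} gives $\supp(\widetilde G)=K$.
\end{proof}

For $c<n/2$ we have proved only the bound of Theorem \ref{gap}.

\begin{problem}
For which $c<n/2$ is there an $n$-quasi-copula with constant sum $c$, and what is the order of $d(n,c)$ in that range?
\end{problem}

\section{Conclusions}\label{concl}

The range $]1,n]$ of support dimensions obtained in \cite{FQU} loses its lower part when the support lies in a hyperplane $u_1+\cdots+u_n=c$ with $c\ne n/2$. Dimensions below $2$ are then impossible. For $n/2\le c\le n-1$ the least dimension has order $R/(1+\ln m)$, so it is unbounded as $c/n$ approaches $1$. When $m$ is large, the same order is attained by self-similar supports. We have not determined the sharp constant: the limit points of $d(n,c)\ln m/R$ as $m\to\infty$ are only shown to lie in $[1,44]$.

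\end{document}
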